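# When does Eaton's Markov chain have an irreducible version?

Claude

*Autonomous unpublished manuscript*

A statistical model $P(\mathrm dx|\theta)$ and a prior $\nu(\mathrm d\theta)$ determine the formal posterior, and hence Eaton's Markov chain, only up to null sets. Hobert, Tan and Liu [*Bernoulli* **13** (2007) 641–652] found a condition on $P$ and $\nu$ that holds exactly when *every* version of the chain is irreducible. Admissibility arguments need just *one* irreducible version, and their condition fails as soon as a single $P(\cdot|\theta)$ is singular with respect to the marginal. We give a necessary and sufficient condition on $P$ and $\nu$ for an irreducible version to exist, with no domination assumption. For models generated by $C^\infty$ maps from arbitrary densities, the condition says that neither the model nor its linearization splits, and it is equivalent to connectedness of every support of the joint measure. Both equivalences fail at every finite order of smoothness. We also determine when some version, and when every version, of a locally recurrent chain is Harris recurrent. Four examples are given.

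## 1. Introduction

Let $P(\mathrm dx|\theta)$ be a statistical model whose sample space $\mathsf X$ and parameter space $\Theta$ are Polish. Let $\nu$ be a non-zero $\sigma$-finite prior, proper or improper. Write $\Gamma(\mathrm d\theta,\mathrm dx)=P(\mathrm dx|\theta)\nu(\mathrm d\theta)$, and assume that the marginal $M(\cdot)=\Gamma(\Theta\times\cdot)$ is $\sigma$-finite. A *formal posterior distribution* (FPD) is a Markov kernel $Q$ with $Q(\mathrm d\theta|x)M(\mathrm dx)=\Gamma(\mathrm d\theta,\mathrm dx)$. An FPD exists and is unique up to an $M$-null set. Each FPD gives a *version* of Eaton's transition function
$$R(\theta,\mathrm d\eta)=\int_{\mathsf X}Q(\mathrm d\eta|x)P(\mathrm dx|\theta),$$
and $\nu$ is invariant for every version. Sets are Borel unless we say otherwise, $\overline B$ is the complement of $B$, and $B$ is *conull* if $\overline B$ is null.

Let $\{W_n\}$ be the chain driven by $R$, and put $\sigma_B=\inf\{n\ge1:W_n\in B\}$. The version is *$\nu$-irreducible* if $\Pr_\theta(\sigma_B<\infty)>0$ for all $\theta$ and all $B$ with $\nu(B)>0$. It is *Harris recurrent* if all these probabilities equal one. It is *locally $\nu$-recurrent* if, whenever $0<\nu(B)<\infty$, we have $\Pr_\theta(\sigma_B<\infty)=1$ for $\nu$-a.e. $\theta\in B$. The last property does not depend on the version.

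Eaton [7] proved that local $\nu$-recurrence makes the formal Bayes estimator of every bounded function almost admissible under squared error loss. For a $\nu$-irreducible version, local $\nu$-recurrence is the same as ordinary recurrence (Eaton, Hobert and Jones [8]). One irreducible version therefore gives access to the standard recurrence theory. The following notion comes from Hobert, Tan and Liu [11], although the name does not.

**Definition 1.** *A* splitting *is a pair $C\subset\Theta$, $A\subset\mathsf X$ such that $C\neq\emptyset$, $\nu(\overline C)>0$, $P(A|\theta)=1$ for every $\theta\in C$, and $P(A|\theta)=0$ for $\nu$-a.e. $\theta\in\overline C$. In that case $M(A)=\nu(C)$, and the splitting is* essential *if this number is positive.*

**Theorem 1** (Hobert, Tan and Liu [11], Theorem 4). *Every version of $R$ is $\nu$-irreducible if and only if there is no splitting.*

As those authors point out, irreducible versions can exist in the presence of a splitting, and Theorem 1 does not say when. If $P(A|\theta)=1$ and $M(A)=0$, then $(\{\theta\},A)$ is a splitting. So the question is left open whenever some $P(\cdot|\theta)$ is singular with respect to $M$. This is typical when the noise has lower dimension than the data, or when the parameter is a discrete random distribution. To settle it, we allow the splitting to be chosen after the data have been seen.

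**Definition 2.** *An* adaptive splitting *is a family of splittings $(C_t,A_t)$, indexed by a non-empty standard Borel space $\mathsf T$, such that:*

1. *the sets $\{(t,\theta):\theta\in C_t\}$ and $\{(t,x):x\in A_t\}$ are Borel;*
2. *for every Borel map $\tau:\mathsf X\to\mathsf T$,*
$$P\bigl(\{x:\ x\in A_{\tau(x)},\ \theta\notin C_{\tau(x)}\}\,\big|\,\theta\bigr)=0\quad\text{for $\nu$-a.e. }\theta .$$

*It is* essential *if $\bigcup_tA_t$ is not $M$-null.*

When $\mathsf T$ is a single point, this is Definition 1. Thus Theorem 1 says that all versions are irreducible exactly when there is no adaptive splitting at all. Our main result completes the classification.

**Theorem 2.** *Some version of $R$ is $\nu$-irreducible if and only if there is no essential adaptive splitting.*

The condition involves neither $Q$ nor $R$. It can be hard to check in complete generality, and we make it explicit in two settings. If the marginal of two replicate observations is not singular with respect to $M\otimes M$, only ordinary essential splittings matter (Corollary 1). In $C^\infty$ models there is exactly one further obstruction, a splitting of the tangent spaces (Theorem 4), which can be tested with Lie brackets (Corollary 2). We also obtain the analogues of Theorems 1 and 2 for Harris recurrence (Theorem 3).

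Apart from [11], the closest work is that of Berti, Pratelli and Rigo [2]. For a proper joint distribution, they show that the absence of essential splittings is equivalent to the strong law for the Gibbs sampler. If the joint distribution is dominated by a product measure, they show that it is also equivalent to ergodicity on a conull set. The proper, dominated case of Corollary 1 is therefore essentially theirs. Example 3 shows that their condition does not suffice without domination.

Chen and Tweedie [4], Attali [1] and Forré [9] give general criteria in terms of the closed sets or the iterates of a given transition function. Rank conditions for chains with an explicit update map and lower semicontinuous noise densities appear in Meyn and Tweedie [15], Chapter 7, Chotard and Auger [5] and Gissler *et al.* [10]. Here the transition function is not given, and the densities are only measurable.

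Section 2 collects facts about general chains. Theorem 2 and the results on Harris recurrence are proved in Section 3. Section 4 treats smooth models, and Section 5 contains the examples. Points of measurability are settled in the Appendix.

## 2. Irreducibility for Markov chains with an invariant measure

In this section $R$ is any Markov transition function on $\Theta$ that leaves $\nu$ invariant. The material is classical in substance (see [4] and [15], Chapters 4 and 9), but we need it in a particular form.

Call $C$ *closed* if $R(\theta,C)=1$ for all $\theta\in C$. The empty set is allowed. Call $R$ *ergodic* if every closed set is null or conull. Put
$$G=\sum_{n\ge1}2^{-n}R^n,\qquad B^\circ=\{\theta:G(\theta,B)=1\}.$$
The Chapman–Kolmogorov equations show that $B^\circ$ is closed. Since $\nu G=\nu$, we have $\nu(B^\circ)\le\nu(B)$, and $B^\circ$ is conull if and only if $B$ is.

There is a Borel set $D\subset\Theta\times\Theta$ such that, for each $\theta$, the section $D_\theta$ is $\nu$-null and $G(\theta,\cdot\cap\overline{D_\theta})\ll\nu$ (see the Appendix). Hence
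$$\Sigma=\{\theta:G(\theta,\cdot)\perp\nu\}=\{\theta:G(\theta,D_\theta)=1\}$$
is Borel.

**Proposition 1.**

(a) *For $t\in\Sigma$, the set $C_t=(D_t)^\circ$ is closed and null, and $t\in C_t\subset\Sigma$. The set $\{(t,\theta):t\in\Sigma,\ \theta\in C_t\}$ is Borel, and $\Sigma$ is closed.*

(b) *If $R$ is ergodic, then $G(\theta,B)>0$ whenever $\theta\notin\Sigma$ and $\nu(B)>0$. The chain is $\nu$-irreducible if and only if it is ergodic and $\Sigma=\emptyset$.*

(c) *If $R$ is $\nu$-irreducible and locally $\nu$-recurrent, there is a closed conull set $H$ such that $\Pr_\theta(\sigma_B<\infty)=1$ whenever $\theta\in H$ and $\nu(B)>0$.*

**Proof.** Part (a) follows from the preceding remarks, the measurability of $(t,\theta)\mapsto G(\theta,D_t)$, and the identity $\Sigma=\bigcup_{t\in\Sigma}C_t$.

For (b), let $R$ be ergodic and $\nu(B)>0$. The set $\{\theta:G(\theta,B)=0\}=(\overline B)^\circ$ is closed and not conull, so it is null. From $\theta\notin\Sigma$, the chain reaches the complement of this null set with positive probability. Hence $G(\theta,B)>0$. Conversely, if $R$ is $\nu$-irreducible, then every non-empty closed set is conull. So $R$ is ergodic, and $\Sigma=\emptyset$ by (a).

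For (c), it is enough to consider $0<\nu(B)<\infty$. Let $H_B$ be the set of points from which $B$ is almost surely visited infinitely often. It is closed. The set $N=\{\theta\in B:\Pr_\theta(\sigma_B<\infty)<1\}$ is null, and the strong Markov property gives $(B\setminus N)\cap(\overline N)^\circ\subset H_B$. Thus $H_B$ has positive measure, and so it is conull.

Since $\Sigma=\emptyset$, there are $\delta>0$ and $B_0$ with $0<\nu(B_0)<\infty$ such that $G(\theta,\overline{D_\theta})\ge\delta$ on $B_0$. For every $B$ as above and every $\theta\in B_0$,
$$\Pr{}_\theta(\sigma_{H_B}<\infty)\ge G(\theta,H_B)\ge\delta .$$
By Lévy's zero–one law, almost every path that visits $B_0$ infinitely often enters $H_B$. Take $H=H_{B_0}$. □

## 3. Conditions for irreducible and Harris recurrent versions

We return to Eaton's chain. Given an FPD $Q$, an *invariant pair* consists of conull sets $\Theta_0$ and $\mathsf X_0$ with $P(\mathsf X_0|\theta)=1$ on $\Theta_0$ and $Q(\Theta_0|x)=1$ on $\mathsf X_0$. Part (a) of the next lemma is from [11], and the construction in part (b) is also used in [2].

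**Lemma 1.** *Fix an FPD $Q$.*

(a) *If $C$ is closed and non-empty, $\nu(\overline C)>0$, and $A=\{x:Q(C|x)=1\}$, then $(C,A)$ is a splitting.*

(b) *Any null sets $N_0\subset\Theta$ and $N_0'\subset\mathsf X$ are avoided by some invariant pair.*

(c) *$R$ is ergodic if and only if there is no essential splitting.*

**Proof.** (a) Closedness gives $P(A|\theta)=1$ on $C$. Also,
$$\int_{\overline C}P(A|\theta)\nu(\mathrm d\theta)=\int_AQ(\overline C|x)M(\mathrm dx),\tag{1}$$
and the right side is zero.

(b) Define $N_{k+1}=N_k\cup\{\theta:P(N_k'|\theta)>0\}$ and $N'_{k+1}=N_k'\cup\{x:Q(N_k|x)>0\}$. All these sets are null. Take the complements of $\bigcup_kN_k$ and $\bigcup_kN_k'$.

(c) If $R$ is not ergodic, (a) gives an essential splitting. If $(C,A)$ is an essential splitting, then (1) shows that $Q(C|x)=1$ for a.e. $x\in A$. Choose an invariant pair avoiding the exceptional points. Then $C\cap\Theta_0$ is closed and is neither null nor conull. □

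Put $\Gamma_n(\mathrm d\theta,\mathrm d\eta)=\nu(\mathrm d\theta)R^n(\theta,\mathrm d\eta)$. This measure does not depend on the version, because an invariant pair can be chosen to avoid the set on which two FPDs differ. By Fubini's theorem and the properties of $D$, the set $\Sigma$ is conull if and only if $\Gamma_n\perp\nu\otimes\nu$ for all $n$.

**Proposition 2.** *A $\nu$-irreducible version exists if and only if there is no essential splitting and some $\Gamma_n$ is not singular with respect to $\nu\otimes\nu$. If these conditions hold and the chain is locally $\nu$-recurrent, then a Harris recurrent version exists.*

**Proof.** Necessity follows from Proposition 1(b) and Lemma 1(c).

For sufficiency, fix any $Q$. Then $R$ is ergodic, and $\Sigma$ is closed and not conull, so $\Sigma$ is null. Choose an invariant pair with $\Theta_0\cap\Sigma=\emptyset$ and a point $\theta_0\in\Theta_0$. For $x\notin\mathsf X_0$, replace $Q(\cdot|x)$ by $\delta_{\theta_0}$. The result is an FPD. Its version $\tilde R$ satisfies $\tilde R(\theta,\Theta_0)=1$ for every $\theta\in\Theta$, and it agrees with $R$ on $\Theta_0$. By Proposition 1(b), $\tilde R$ is $\nu$-irreducible.

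For the last claim, start from an irreducible version and repeat the construction with $\Theta_0$ inside the set $H$ of Proposition 1(c). □

We use the Jankov–von Neumann selection theorem in the following form (Kechris [14], Theorems 18.1 and 21.10). If $B\subset\mathsf T\times\mathsf X$ is Borel, then its projection on $\mathsf X$ is universally measurable, and there is a Borel map $\tau$ with $(\tau(x),x)\in B$ for $M$-a.e. $x$ in the projection.

**Proof of Theorem 2.** For any FPD $Q$, condition 2 of Definition 2 is equivalent to
$$\int_{\mathsf X}I\{x\in A_{\tau(x)}\}\,Q\bigl(\overline{C_{\tau(x)}}\,\big|\,x\bigr)M(\mathrm dx)=0\quad\text{for every Borel }\tau.\tag{2}$$

Suppose that an essential adaptive splitting exists, and let $Q$ be any FPD. Apply the selection theorem to
$$B=\{(t,x):x\in A_t,\ Q(\overline{C_t}|x)>0\}.$$
By (2), the projection of $B$ is $M$-null. Choose an invariant pair that avoids it. Then, simultaneously for all $t$,
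$$Q(C_t\cap\Theta_0|x)=1\ \text{ on }A_t\cap\mathsf X_0,\qquad P(A_t\cap\mathsf X_0|\theta)=1\ \text{ on }C_t\cap\Theta_0 .$$
Because $\bigcup_tA_t$ is not null, some $A_t$ meets $\mathsf X_0$. For this $t$, the set $C_t\cap\Theta_0$ is non-empty and closed, and its complement has positive measure. So the version is not $\nu$-irreducible.

Now suppose that no version is $\nu$-irreducible. If there is an essential splitting, we are done. Otherwise fix $Q$, and note that $\Sigma$ is conull by Proposition 2. Take $\mathsf T=\Sigma$, let $C_t$ be as in Proposition 1(a), and put $A_t=\{x:Q(C_t|x)=1\}$. These families are jointly Borel. Each $(C_t,A_t)$ is a splitting by Lemma 1(a), and (2) holds by the definition of $A_t$.

Finally, $t\in C_t$ gives $P(A_t|t)=1$. A Borel set $N$ disjoint from $\bigcup_tA_t$ thus has $P(N|t)=0$ for all $t\in\Sigma$, so $M(N)=0$. The union is universally measurable, and therefore it is conull. □

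The marginal measure of two replicate observations is
$$M_2(\mathrm dx,\mathrm dx')=\int_\Theta P(\mathrm dx|\theta)P(\mathrm dx'|\theta)\nu(\mathrm d\theta).$$

**Corollary 1.** *Suppose that $M_2$ is not singular with respect to $M\otimes M$. Then a $\nu$-irreducible version exists if and only if there is no essential splitting.*

**Proof.** Necessity is contained in Theorem 2. Suppose that there is neither an essential splitting nor an irreducible version. The adaptive splitting just constructed has $M(A_t)=0$ for all $t$, and selection gives a Borel $\tau$ with $x\in A_{\tau(x)}$ for a.e. $x$.

Let $X,X'$ be independent draws from $P(\cdot|\theta)$. For a.e. $\theta$, Definition 2 gives $\theta\in C_{\tau(X)}$ almost surely, and hence $X'\in A_{\tau(X)}$ almost surely. So $M_2$ is carried by the $(M\otimes M)$-null set $\{(x,x'):x'\in A_{\tau(x)}\}$, a contradiction. □

If an $(M\otimes M)$-null set carries $M_2$, then it carries $P(\cdot|\theta)\otimes P(\cdot|\theta)$ for a.e. $\theta$, which forces $P(\cdot|\theta)\perp M$. So Corollary 1 applies unless almost all the sampling distributions are singular with respect to $M$. In particular, it covers every dominated model.

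Roberts and Rosenthal [17] relate failure of Harris recurrence to the chain remaining in a null set forever. The next theorem reads this possibility off the model.

**Theorem 3.** *Suppose that Eaton's chain is locally $\nu$-recurrent.*

(a) *Some version is Harris recurrent if and only if there is no essential adaptive splitting.*

(b) *Every version is Harris recurrent if and only if there is no splitting and there is no sequence of pairwise disjoint $M$-null sets $A_k$ with $\sup_\theta P(A_k|\theta)\to1$.*

**Proof.** Part (a) follows from Theorem 2 and Proposition 2.

We turn to necessity in (b). A splitting gives a reducible version, by Theorem 1. If the sets $A_k$ exist, pass to a subsequence and choose $\theta_k$ with $P(A_k|\theta_k)\ge1-2^{-k}$. Since $M(A_k)=0$, we have $\nu(\{\theta_k\})=0$. Redefine $Q(\cdot|x)$ as $\delta_{\theta_{k+1}}$ on $A_k$. From $\theta_1$, the resulting chain stays in the null set $\{\theta_1,\theta_2,\dots\}$ with probability at least $\prod_k(1-2^{-k})>0$.

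For sufficiency, suppose that there is no splitting and that some version is not Harris recurrent. By Theorem 1 that version is irreducible. With $H$ as in Proposition 1(c), put
$$f(\theta)=\Pr{}_\theta(W_n\notin H\text{ for all }n\ge0),\qquad g(x)=\int f(\theta)Q(\mathrm d\theta|x).$$
The function $f$ is not identically zero, so Lévy's zero–one law gives $\sup f=1$. Since $H$ is closed, $f(\theta)=\int g(x)P(\mathrm dx|\theta)$. Since $H$ is conull, $g=0$ $M$-a.e.

If $f(\theta)=1$ for some $\theta$, then $P(\cdot|\theta)$ is carried by the null set $\{g=1\}$, which gives a splitting. So $f<1$ everywhere, and hence $g<1$ everywhere.

Put $a_1=1/2$. Given $a_k<1$, choose $\theta_k$ with $1-f(\theta_k)<(1-a_k)/k$. Markov's inequality gives $P(g>a_k|\theta_k)>1-1/k$. As $g<1$, there is $a_{k+1}\in(a_k,1)$ such that $A_k=\{a_k<g\le a_{k+1}\}$ has $P(A_k|\theta_k)>1-1/k$. These sets are disjoint and $M$-null. □

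*Remark 1.* The second condition in (b) is not redundant. Let $P(\cdot|\theta)=w(\theta)\delta_\theta+(1-w(\theta))\mathrm N(\theta,1)$, where $0\le w<1$. Take a proper non-atomic prior, so that local recurrence holds by Poincaré's recurrence theorem. No two sampling distributions are mutually singular, so there is no splitting. If $M(A)=0$, then $P(A|\theta)\le w(\theta)$, with equality for $A=\{\theta\}$. Hence every version is Harris recurrent if and only if $\sup w<1$.

## 4. Conditions for smooth models

Manifolds are second countable and have no boundary. Their components may have different dimensions, including zero. Lebesgue null sets and densities are defined through charts, with counting measure in dimension zero.

**Definition 3.** *Let $1\le r\le\infty$. The pair $(P,\nu)$ is* of class $C^r$ *if $\Theta$ and $\mathsf X$ are $C^r$ manifolds and $\Gamma$ is the image of a measure $\lambda$ under $(p,q)$, where $\lambda$ has a density on a $C^r$ manifold $\mathsf Z$, and $p:\mathsf Z\to\Theta$ and $q:\mathsf Z\to\mathsf X$ are $C^r$ submersions.*

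We fix one such representation. No regularity is required of the density. The basic case is a structural equation $X=F(\theta,U)$ in which $(\theta,U)$ has a density, $p(\theta,u)=\theta$ and $q=F$. If $F$ is $C^\infty$ and $M$ has a density, then Sard's theorem lets us discard the critical points of $F$, so the submersion requirement costs nothing. Discrete variables are handled by disconnected manifolds.

An essential splitting expresses that $p(z)\in C\iff q(z)\in A$ for $\lambda$-a.e. $z$. We now linearize this relation. Let $\mathsf Y$ be the disjoint union of $\Theta$ and $\mathsf X$, with the measure $m=\nu+M$. Since $p$ and $q$ are submersions, $m$ has a density.

**Definition 4.** *An* infinitesimal splitting *is a Borel field of linear subspaces $V(y)\subset T_y\mathsf Y$ such that $V(\theta)\ne T_\theta\Theta$ on a set of positive $\nu$-measure and, for $\lambda$-a.e. $z$,*
$$(\mathrm dp_z)^{-1}V(p(z))=(\mathrm dq_z)^{-1}V(q(z)).\tag{3}$$

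For a structural equation, with $x=F(\theta,u)$, condition (3) says that $V(x)$ contains the range of $\partial_uF$ and that $V(\theta)=(\partial_\theta F)^{-1}V(x)$.

*Remark 2.* By (3), $V(p(z))$ and $V(q(z))$ have the same codimension for a.e. $z$. Hence, if there is no essential splitting, an infinitesimal splitting has $V(y)\ne T_y\mathsf Y$ for $m$-a.e. $y$.

Any $S\subset\Theta\times\mathsf X$ is the edge set of a bipartite graph on $\mathsf Y$.

**Definition 5.** *The pair $(P,\nu)$ is* connected *if, for every $S$ with $\Gamma(\overline S)=0$, $(\nu\otimes\nu)$-almost every pair $(\theta,\eta)$ is joined by a finite path in $S$.*

The set of joined pairs is analytic, so it is universally measurable.

**Theorem 4.** *Let $(P,\nu)$ be of class $C^r$, and consider the following statements.*

(i) *There is no essential splitting and no infinitesimal splitting.*

(ii) *Some version of $R$ is $\nu$-irreducible.*

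(iii) *The pair $(P,\nu)$ is connected.*

*Then* (i)$\Rightarrow$(ii)$\Rightarrow$(iii). *The three statements are equivalent if $r=\infty$, and also if the density of $\lambda$ is positive almost everywhere on $\mathsf Z$. For each finite $r$, neither implication can be reversed in general.*

The proof follows covectors along paths of the chain. Let $E$ consist of two copies of $\mathsf Z$, and let $\lambda_1$ equal $\lambda$ on each copy. Regard $e\in E$ as a directed edge from $\alpha(e)$ to $\beta(e)$, where $(\alpha,\beta)=(p,q)$ on the first copy and $(\alpha,\beta)=(q,p)$ on the second. Both $\alpha$ and $\beta$ map $\lambda_1$ to $m$.

Fix an FPD and disintegrate $\lambda_1(\mathrm de)=\int\kappa(y,\mathrm de)\,m(\mathrm dy)$ over $\alpha$. For a.e. $y$, the probability measure $\kappa(y,\cdot)$ is carried by $\alpha^{-1}(y)$, and its image under $\beta$ is $P(\cdot|y)$ or $Q(\cdot|y)$, as appropriate. Choose an invariant pair avoiding the exceptional points, and put $\mathsf Y_0=\Theta_0\cup\mathsf X_0$.

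From $y_0\in\mathsf Y_0$, generate a random path by drawing $e_i$ from $\kappa(y_{i-1},\cdot)$ and setting $y_i=\beta(e_i)$. The path stays in $\mathsf Y_0$, and its first $n$ edges lie in
$$E_n=\{(e_1,\dots,e_n):\beta(e_i)=\alpha(e_{i+1})\text{ for }i<n\}.$$
Let $\lambda_n$ be the measure on $E_n$ obtained by integrating their law against $m(\mathrm dy_0)$. Under $\lambda_n$, each $e_i$ has distribution $\lambda_1$ and each $y_i$ has distribution $m$. For $\omega\in E_n$, write $\Phi_n(\omega)=(y_0,y_n)$. The image under $\Phi_{2n}$ of the restriction of $\lambda_{2n}$ to $\{y_0\in\Theta\}$ is $\Gamma_n$.

Say that a covector $\xi_0\in T^*_{y_0}\mathsf Y$ *survives* the path $\omega\in E_n$ if there are $\xi_i\in T^*_{y_i}\mathsf Y$ with
$$\xi_{i-1}\circ\mathrm d\alpha_{e_i}=\xi_i\circ\mathrm d\beta_{e_i},\qquad i=1,\dots,n.\tag{4}$$
The differentials are onto, so $\xi_0$ determines the $\xi_i$, and all of them vanish if one does. The surviving covectors form a subspace $K(\omega)$, which can only shrink when $\omega$ is extended.

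**Lemma 2.**

(a) *$E_n$ is a $C^r$ manifold on which $y_0$ and $y_n$ are submersions. The measure $\lambda_n$ has a density, which is positive a.e. if that of $\lambda$ is.*

(b) *The range of $\mathrm d\Phi_n$ at $\omega$ has codimension $\dim K(\omega)$. The same is true for the restriction of the map $y_n$ to the manifold of paths with a given starting point.*

**Proof.** (a) The case $n=1$ is clear. Cover $E$ by countably many charts in which $\alpha(y,u)=y$. Then $E_{n+1}$ has local coordinates $(\omega,u)$, where $\omega\in E_n$ and the last edge is $(y_n(\omega),u)$. This gives the first claim by induction.

Let $f$ and $h$ be the densities of $\lambda_1$ and $m$ in such a chart. By uniqueness of disintegrations, $\kappa(y,\cdot)$ is given there by $f(y,u)\,\mathrm du/h(y)$ for $m$-a.e. $y$. Since $y_n$ has distribution $m$, the measure $\lambda_{n+1}$ is locally $\lambda_n(\mathrm d\omega)f(y_n,u)\,\mathrm du/h(y_n)$. The remaining claims follow by induction.

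(b) The tangent space at $\omega$ consists of the $(v_1,\dots,v_n)$ satisfying $\mathrm d\beta(v_i)=\mathrm d\alpha(v_{i+1})$ for $i<n$. A pair $(\xi_0,-\xi_n)$ annihilates the range of $\mathrm d\Phi_n$ exactly when $\xi_0(\mathrm d\alpha\,v_1)-\xi_n(\mathrm d\beta\,v_n)$ is a linear combination of these constraints. This means that there are $\xi_1,\dots,\xi_{n-1}$ with
$$\sum_{i=1}^n\bigl\{\xi_{i-1}(\mathrm d\alpha\,v_i)-\xi_i(\mathrm d\beta\,v_i)\bigr\}=0$$
for all unconstrained $v_1,\dots,v_n$, which is (4). The second assertion follows because $y_0$ is a submersion. □

**Proof of Theorem 4.** (i)$\Rightarrow$(ii). For $y\in\mathsf Y_0$, let $L(y)$ be the subspace of covectors at $y$ that almost surely survive every initial segment of the random path from $y$. Put $L(y)=\{0\}$ elsewhere. The field $L$ is Borel (see the Appendix).

Apply the Markov property to each member of a basis of $L(y)$. For $\kappa(y,\cdot)$-a.e. $e$, every $\xi_0\in L(y)$ then survives $e$, with $\xi_1\in L(\beta(e))$. Thus $\mathrm d\alpha_e^*L(\alpha(e))\subset\mathrm d\beta_e^*L(\beta(e))$ for $\lambda_1$-a.e. $e$. Using both copies of $\mathsf Z$, we obtain
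$$\mathrm dp_z^*L(p(z))=\mathrm dq_z^*L(q(z))\quad\text{for $\lambda$-a.e. }z.\tag{5}$$
So the annihilators of the spaces $L(y)$ satisfy (3). By (i), $L=\{0\}$ a.e. on $\Theta$, and by (5) the same holds on $\mathsf X$. After passing to a smaller invariant pair, we may assume that $L=\{0\}$ throughout $\mathsf Y_0$.

Fix $\theta\in\Theta_0$ and write $d_n=\dim K(e_1,\dots,e_n)$. Let $c$ be the least integer such that $\Pr_\theta(d_n=c)>0$ for some $n$, and fix such an $n$. Suppose that $c>0$. On $\{d_n=c\}$, some covector survives with $\xi_n\ne0$. Since $\xi_n\notin L(y_n)$, it fails to survive some later edge with positive conditional probability. Hence $\Pr_\theta(d_k<c)>0$ for some $k$, a contradiction. So $c=0$.

This holds for every $\theta\in\Theta_0$, and $d_n$ is non-increasing. By Lemma 2(b), there is therefore an $n$ for which the open set
$$O=\{\omega\in E_{2n}:y_0\in\Theta,\ \Phi_{2n}\text{ is a submersion at }\omega\}$$
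has positive $\lambda_{2n}$-measure. By Lemma 2(a), the image of $\lambda_{2n}|_O$ under $\Phi_{2n}$ has a density. This non-zero measure is bounded by $\Gamma_n$, whose marginals both equal $\nu$. It is thus carried by the pairs at which the density of $\nu\otimes\nu$ is positive, and so it is absolutely continuous with respect to $\nu\otimes\nu$. Proposition 2 gives (ii).

(ii)$\Rightarrow$(iii). Let $\Gamma(\overline S)=0$. Almost every path under $\lambda_{2n}$ has all its edges in $(p,q)^{-1}(S)$, so the set of pairs joined in $S$ carries every $\Gamma_n$. Irreducibility gives $\nu\otimes\nu\ll\sum_n2^{-n}\Gamma_n$, and (iii) follows.

(iii)$\Rightarrow$(i), under either additional hypothesis. If $(C,A)$ is an essential splitting, then $S=(C\times A)\cup(\overline C\times\overline A)$ violates (iii). So assume that there is no essential splitting and that $V$ is an infinitesimal splitting. Choose a $\sigma$-compact $\lambda$-conull set $\mathsf Z_0$ on which (3) holds.

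Let $e$ be an edge in either copy of $\mathsf Z_0$, and let $\xi_0$ annihilate $V(\alpha(e))$. By (3), $\xi_0\circ\mathrm d\alpha_e$ vanishes on $(\mathrm d\beta_e)^{-1}V(\beta(e))$. It therefore equals $\xi_1\circ\mathrm d\beta_e$ for some $\xi_1$ annihilating $V(\beta(e))$. By iteration,
$$K(\omega)\ne\{0\}\quad\text{if all edges of $\omega$ lie in $\mathsf Z_0$ and }V(y_0)\ne T_{y_0}\mathsf Y.\tag{6}$$

Suppose that $r=\infty$, and take the $\sigma$-compact conull set $S=(p,q)(\mathsf Z_0)$. By (6) and Lemma 2(b), a pair $(\theta,\eta)$ that is joined in $S$ and has $V(\theta)\ne T_\theta\Theta$ is a critical value of some $\Phi_n$. The critical values of a $C^\infty$ map are Lebesgue null, by Sard's theorem. So (iii) fails.

Suppose instead that $\lambda$ has an a.e. positive density, and take $S=(p,q)(\mathsf Z)$. By (6), Remark 2 and Lemma 2, Lebesgue-almost every point of $E_n$ is critical for $\Phi_n$. The critical set is topologically closed, so $K(\omega)\ne\{0\}$ for every path $\omega$.

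We finish with the maximal rank argument familiar from the orbit theorem of Sussmann [18]. Fix $\theta\in p(\mathsf Z)$. Among all paths from $\theta$, let $\omega_0$ minimize $\dim K$, with minimum $c\ge1$. Any path from $\theta$ may be preceded by $\omega_0$ and its reversal. The new path has the same endpoint and has $\dim K=c$.

By Lemma 2(b) and minimality, the paths of length $n$ from $\theta$ with $\dim K=c$ form an open set on which the endpoint map has locally constant rank. By the rank theorem, their endpoints lie in countably many submanifolds of codimension $c$. The points joined to $\theta$ thus form a null set, and (iii) fails again.

The last assertion of the theorem is proved in Example 4. □

When $r=\infty$, choose local frames for $\ker\mathrm dp$ and $\ker\mathrm dq$. Let $\mathcal L(z)$ be the span at $z$ of these vector fields and all their iterated Lie brackets. It does not depend on the frames. Conditions on such spans are standard in control theory (see Jakubczyk and Sontag [12]), and the argument for part (c) below goes back to Nagano [16]. Parts (a) and (c) hold for arbitrary densities.

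**Corollary 2.** *Let $(P,\nu)$ be of class $C^\infty$.*

(a) *If $\mathcal L(z)=T_z\mathsf Z$ on a set of positive $\lambda$-measure, then a $\nu$-irreducible version exists if and only if there is no essential splitting.*

(b) *If $\mathcal L(z)=T_z\mathsf Z$ everywhere, the manifold $\mathsf Z$ is connected, and $\lambda$ has an a.e. positive density, then a $\nu$-irreducible version exists.*

(c) *If $p$ and $q$ are real-analytic with connected fibres, and $\mathcal L(z)\ne T_z\mathsf Z$ on a set of positive $\lambda$-measure, then no version is $\nu$-irreducible.*

**Proof.** Use local coordinates $z=(\theta,u)$ with $p(z)=\theta$. For a vector field $w$, write $w_1=\mathrm dp(w)$. If $v$ lies in $\ker\mathrm dp$, then $\mathrm dp[v,w]=(\partial_uw_1)v$.

(a) Necessity is known. Suppose that there is no essential splitting. By Theorem 4, it is enough to rule out an infinitesimal splitting $V$. Let $\mathcal H(z)$ be the common value in (3). It contains both kernels and is a proper subspace a.e., by Remark 2.

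Suppose that a smooth field $w$ lies in $\mathcal H$ $\lambda$-a.e. For fixed $\theta$, the derivative of the smooth map $u\mapsto w_1(\theta,u)$ modulo $V(\theta)$ vanishes a.e. on the zero set of that map. By Fubini's theorem, $[v,w]$ lies in $\mathcal H$ $\lambda$-a.e. for every $v$ in $\ker\mathrm dp$. The same argument applies to $q$. By induction, $\mathcal L\subset\mathcal H$ $\lambda$-a.e., a contradiction.

(b) Suppose that $(C,A)$ is an essential splitting. Then $I_C\circ p=I_A\circ q$ a.e. As a distribution, this function is annihilated by the fields in both kernels. It is then annihilated by their brackets, and hence by all smooth fields. So it is a.e. constant, which is impossible. Now apply (a).

(c) Take analytic coordinates on a product of balls, with analytic frames. Let $w$ be a frame field or an iterated bracket. Bracketing with the fields $\partial_{u_i}$ shows that all $u$-derivatives of $w_1$ at $(\theta,u)$ lie in $\mathrm dp\,\mathcal L(\theta,u)$. By analyticity, so does $w_1(\theta,u')$ for every $u'$ in the ball.

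Thus $\mathrm dp\,\mathcal L$ is locally constant, and so constant, on each fibre of $p$. Call its value $V(\theta)$. Define $V(x)$ in the same way from $q$, and let $V$ be the whole tangent space over empty fibres. Local sections of $p$ and $q$ show that $V$ is Borel. Both sides of (3) equal $\mathcal L(z)$, so $V$ is an infinitesimal splitting and Theorem 4 applies. □

## 5. Examples

In each example, $P(\cdot|\theta)\perp M$ for almost every $\theta$. So reducible versions exist, and Theorem 1 gives no further information.

**Example 1.** Let $\theta$ be a distribution on $\mathbb R$ having a Dirichlet process prior with precision $c$ and a non-atomic base measure. Let $X$ be a sample of size $n$ from $\theta$. The urn scheme of Blackwell and MacQueen [3] gives
$$M_2\ge\prod_{i=0}^{n-1}\frac{c+i}{c+n+i}\;M\otimes M,$$
as one sees by keeping only the outcomes in which the second sample repeats no value from the first. A splitting has $M_2(A\times\overline A)=0$ and $M(\overline A)=\nu(\overline C)>0$, so it has $M(A)=0$. By Corollary 1, an irreducible version exists. The prior is proper, so Proposition 2 also gives a Harris recurrent version.

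**Example 2.** Let $\Theta=\mathsf X=\mathbb R^3$ with the flat prior. Let $U$ be a real variable with any positive density, and let
$$X=\bigl(\theta_1+U,\ \theta_2+U^2,\ \theta_3+\theta_1U^2+U^3/3\bigr).$$
For fixed $U$, the map $\theta\mapsto X$ is a volume-preserving bijection, so $M$ is Lebesgue measure. The measure $M_2$ is carried by a smooth image of $\mathbb R^5$ in $\mathbb R^6$, so Corollary 1 does not apply. The kernels of $\mathrm dp$ and $\mathrm dq$ are spanned by
$$v=\partial_u,\qquad w=\partial_u-\partial_1-2u\,\partial_2-2u\theta_1\partial_3,$$
respectively. We find $[v,w]=-2\partial_2-2\theta_1\partial_3$ and $[w,[v,w]]=2\partial_3$. These four fields span $\mathbb R^4$ at every point. By Corollary 2(b), an irreducible version exists.

**Example 3.** Let $\Theta=\mathsf X=\mathbb R\times(\mathbb R/\mathbb Z)^2$ with Haar measure as the prior. Let $X=\theta+(U_1,U_2,\sqrt2\,U_2)$, where $U_1,U_2$ are independent standard normal variables. For any splitting, $C$ is invariant, up to null sets, under a dense set of translations. So $C$ is null or conull, and there is no essential splitting.

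However, the constant field $V=\operatorname{span}\{(1,0,0),(0,1,\sqrt2)\}$ is an infinitesimal splitting. By Theorem 4, no version is irreducible. Thus the word "adaptive" cannot be removed from Theorem 2, even for real-analytic models.

**Example 4.** We prove the last assertion of Theorem 4, using a construction in the spirit of Whitney [19]. Fix $r<\infty$, an integer $b>2r$ and $s\in(0,1)$.

Cut $[0,1]$ in the ratio $(1-s):s$, cut each piece in the same ratio, and continue. At each of the $2^{k-1}$ cut points of generation $k$, insert an open gap of length $4^{-k}$. This produces the interval $[0,3/2]$, in which the complement of the gaps is a Cantor set $\Delta$ of measure one. If $U$ is uniform on $\Delta$, its left–right digits $\varepsilon_1,\varepsilon_2,\dots$ are independent Bernoulli$(s)$ variables.

Define $g:\mathbb R\to\mathbb R$ by $g(0)=0$ and by its derivative, which is zero off the gaps. On each gap of generation $k$, let $g'$ be a rescaled copy of a fixed $C^\infty$ bump, with integral $a2^{-bk}$. For $1\le j\le r$, generation $k$ contributes $O(2^{(2j-b)k})$ to $g^{(j)}$ in supremum norm, so $g$ is $C^r$. For $u\in\Delta$, summing over the gaps to the left of $u$ gives
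$$g(u)=a\Bigl(1+\sum_{l\ge1}2^{l-1-bl}\Bigr)\sum_{k\ge1}\varepsilon_k2^{-bk}.$$
Choose $a$ so that $g(u)=\sum_k\varepsilon_k2^{-bk}$.

Let $\Theta=\mathsf X=\mathbb R$ with the flat prior, and let
$$X=\theta+2^Jg(U),$$
where $J$ is uniform on $\{0,\dots,b-1\}$ and independent of $U$. This model is of class $C^r$, and $M$ is Lebesgue measure. Since $g'=0$ on $\Delta$, the field $V\equiv\{0\}$ is an infinitesimal splitting. So (i) fails. Let $\mu$ be the law of $2^Jg(U)$. One version of $R$ is the random walk whose step is the difference of two independent draws from $\mu$.

*The case $s=1/2$.* For independent copies $U_j$ of $U$, the sum $\sum_{j=0}^{b-1}2^jg(U_j)$ has independent fair binary digits, so it is uniform on $[0,1]$. Hence $R^{bn}(\theta,\cdot)$ dominates a measure with positive density on $(\theta-n,\theta+n)$. Thus (ii) holds although (i) does not.

*The case $s=1/4$.* The measure $R^n(0,\cdot)$ is a finite mixture of laws of series $\Xi=\sum_k2^{-bk}\Lambda_k$. In each series the $\Lambda_k$ are independent copies of a sum of $2n$ independent terms of the form $\pm2^j\varepsilon$, with $\varepsilon$ Bernoulli$(1/4)$. The function $\phi(t)=\mathrm Ee^{2\pi it\Lambda_1}$ has no zeros, because each of its factors has modulus at least $1/2$. Since $\Lambda_1$ is bounded and integer-valued, every positive integer $l$ satisfies
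$$\mathrm E\exp\bigl(2\pi i\,2^{bl}\Xi\bigr)=\prod_{k\ge1}\phi(2^{-bk})\ne0.$$
By the Riemann–Lebesgue lemma, $\Xi$ has no density. The law of a convergent series of independent discrete variables is either absolutely continuous or singular (Jessen and Wintner [13]). So every $\Gamma_n$ is singular, and (ii) fails by Proposition 2.

Nevertheless, (iii) holds. Two Bernoulli$(1/4)$ digits can be coupled so that they are never both one, and their sum is then Bernoulli$(1/2)$. Doing this independently for every $j$ and $k$ produces a block of $2b$ dependent variables. Each has a law bounded by $b\mu$, and their sum is uniform on $[0,1]$.

Use $n$ independent blocks to form $\zeta_1,\dots,\zeta_{2bn}$, and $n$ more to form $\zeta_1',\dots,\zeta_{2bn}'$. Give $\theta_0$ Lebesgue measure, independently of these, and set
$$x_i=\theta_{i-1}+\zeta_i,\qquad\theta_i=x_i-\zeta_i'.$$
By translation invariance, the distributions of $(\theta_{i-1},x_i)$ and $(\theta_i,x_i)$ are bounded by $b\Gamma$. So, for any $\Gamma$-conull set $S$, almost every such path lies in $S$. The pair $(\theta_0,\theta_{2bn})$ has a positive density on $\{|\theta-\eta|<n\}$, and $n$ is arbitrary. Thus (iii) holds although (ii) does not.

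## Appendix: On the measurability of $D$ and $L$

Let $\pi$ be a probability measure equivalent to $\nu$. Doob's theorem states that if one finite kernel into a Polish space is pointwise absolutely continuous with respect to another, then the density can be chosen jointly measurable (Dellacherie and Meyer [6], V.58). So there is a Borel function $f$ such that $f(\theta,\cdot)$ is a density of $\pi$ with respect to $\pi+G(\theta,\cdot)$ for every $\theta$. Put $D=\{f=0\}$. Then $\pi(D_\theta)=0$, and every $\pi$-null subset of $\overline{D_\theta}$ is $G(\theta,\cdot)$-null, as required in Section 2.

For $L$, give $\mathsf Y$ a continuous Riemannian metric. In local coordinates, the solutions $(\xi_0,\dots,\xi_n)$ of (4) form the kernel of a matrix that is continuous in $\omega$. The space $K(\omega)$ is the projection of this kernel on the first coordinate. Hence the orthogonal projection $\Pi(\omega)$ onto $K(\omega)^\perp$ is Borel in $\omega$. For $y\in\mathsf Y_0$, the space $L(y)$ is the kernel of the positive semidefinite operator
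$$\sum_{n\ge1}2^{-n}\,\mathrm E_y\,\Pi(e_1,\dots,e_n).$$
This operator is Borel in $y$, and therefore so is $L$.
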